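# Optimal Approximation Ratios for Restless Multi-Armed Bandits with Global Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A restless multi-armed bandit with global rewards (RMAB-G) pays a submodular function of the at most $K$ arms pulled in each round. The known guarantee, $\beta_{\rm linear}$, can be as small as $1/K$. It is also asymptotic, and it needs indexability and a global attractor. For rewards that are submodular in the pulled (arm, state) pairs, we give a polynomial-time policy with ratio $\max\{1-1/e,\beta_{\rm linear}\}-\varepsilon$, for every number of arms and every budget. Transitions may be arbitrary when the discount factor and the number of states are fixed. The horizon may be arbitrary when mixing times are bounded. We show that this ratio is optimal for every value of $\beta_{\rm linear}$. For two-state arms that mix arbitrarily slowly, a second policy achieves a long-run ratio that is at least $0.45$ and tends to $1-1/e$ as $K$ grows.

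## 1 Introduction

Restless bandits model a planner who can act on only a few of many evolving arms. In applications such as food rescue, the pulled arms are substitutes, since one volunteer is enough to complete a trip. Raman, Shi, and Fang [1] introduced RMAB-G to capture this.

Their main guarantee concerns a Whittle index policy for a linearized reward. Its ratio, $\beta_{\rm linear}$, equals $1/K$ when arms are perfect substitutes. They also prove that beating $1-1/e$ is NP-hard, and they reach $1-1/e$ for a single decision only with an oracle for the optimal $Q$-function. This leaves a factor of order $K$ between the algorithmic and hardness results.

We close this gap without an oracle for $Q$. Our contributions are: (1) we identify a condition on rewards without which no useful ratio is possible, and prove lower bounds under it (Theorem 1); (2) we give a policy that matches these bounds for all $N$ and $K$, with no indexability or attractor assumption (Theorem 2); and (3) for two-state arms, we give a fully polynomial policy whose ratio does not depend on mixing times (Theorem 3).

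## 2 Background and Notation

There are $N$ arms with a finite state space $\mathcal S$, and $m=|\mathcal S|$. Given the actions $a_i\in\{0,1\}$, the arms move independently according to $P_i(s,a,s')$. An action is *feasible* if $\|\mathbf a\|_1\le K$, where $1\le K\le N$. The reward is
$$R(\mathbf s,\mathbf a)=R_{\rm glob}(\mathbf s,\mathbf a)+\sum_i R_i(s_i,a_i),\qquad R_i\ge0 .$$
For each $\mathbf s$, the function $R_{\rm glob}(\mathbf s,\cdot)$ is monotone and submodular and vanishes at $\mathbf 0$. It is given by a value oracle, and all data are rational.

We consider three criteria: the $T$-step average, the $\gamma$-discounted sum, and the long-run average. OPT is the optimum over all feasible history-dependent policies. ALG is the expected value of our policy, including its own randomness. For the long-run average we use $\limsup$ for OPT and $\liminf$ for ALG. A policy runs in *polynomial time* if it plays its first $T$ rounds in time polynomial in $T$ and the input size.

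Following [1], put $p_i(s)=\max_{\mathbf s':s'_i=s}R_{\rm glob}(\mathbf s',\mathbf e_i)$ and
$$\ell(\mathbf s,\mathbf a)=\sum_i\big(R_i(s_i,a_i)+p_i(s_i)a_i\big),\qquad \beta_{\rm linear}=\min_{\mathbf s,\ \mathbf a\text{ feasible},\ \ell>0}\frac{R(\mathbf s,\mathbf a)}{\ell(\mathbf s,\mathbf a)} .$$
Theorem 4 of [1] states that Linear-Whittle has ratio $\beta_{\rm linear}$ asymptotically in $N$, provided the linearized bandit is irreducible, indexable, and has a uniform global attractor. Theorem 5 of [1] is the analogue for Shapley values, and a corollary there gives the ratio $1/K$.

## 3 Defining Local Rewards

**Definition 1.** $R_{\rm glob}$ is **local** if it does not depend on the states of unpulled arms. We then write $R_{\rm glob}(\mathbf s,\mathbf a)=f(\{(i,s_i):a_i=1\})$. It is **jointly submodular** if, in addition, $f$ extends to a monotone submodular function on all subsets of $[N]\times\mathcal S$.

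The food rescue and peer review rewards of [1] are jointly submodular. So are its Linear, Probability, Max, and Subset rewards with nonnegative parameters. The next theorem limits what any algorithm can do. Observing a reward counts as a query.

**Theorem 1.** *Fix $\varepsilon>0$. Each of the following requires exponentially many queries in $N$.*

*(a) For any $\beta\in[1-1/e,1]$, achieving ratio $\beta+\varepsilon$ for jointly submodular rewards with $\beta_{\rm linear}\ge\beta$. This holds even for two-state arms whose transition probabilities all equal $1/2$.*

*(b) Achieving ratio $1/2+\varepsilon$ for local rewards, for some $T$ and $m$ depending only on $\varepsilon$.*

*(c) Achieving ratio $1/\mathrm{poly}(N)$ without locality. This holds even for two-state arms whose transition probabilities lie in $\{1/4,3/4\}$.*

In (a) and (c), the bound applies to the expected reward of every round played before exponentially many queries have been made. Part (c) shows that the $1/K$ corollary of [1] also needs a condition such as locality. Its proof uses $R_{\rm glob}(\mathbf s,\mathbf e_i)=p_i(s_i)$, which locality guarantees. Theorem 1 is proved in Appendix A.

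## 4 The Block Policy

### 4.1 Defining the Block Policy

Assume that the reward is local. A *configuration* is a set of triples $\omega=(i,s,a)$ with at most one triple per arm. Define
$$h(A)=f(\{(i,s):(i,s,1)\in A\})+\sum_{(i,s,a)\in A}R_i(s,a),\qquad \ell(A)=\sum_{\omega\in A}h(\omega).$$
On full configurations these agree with $R$ and $\ell$. The function $h$ is monotone and submodular on the subsets of any configuration. In the jointly submodular case, it is so on all sets of triples.

Fix a block of $L$ rounds with weights $w_0,\dots,w_{L-1}\ge0$. Let $z=(z_{t,i}(s,a))\ge0$, where each $z_{t,i}$ has total mass at most one. The random configuration $A_t(z)$ contains, independently for each $i$, the triple $(i,s,a)$ with probability $z_{t,i}(s,a)$. Put
$$\Phi(z)=\sum_t w_t\,\mathbb E\,h(A_t(z)),\qquad \ell(z)=\sum_t w_t\,\mathbb E\,\ell(A_t(z)).$$
For a start state $\mathbf s$, let $\mathcal Y(\mathbf s)$ be the polytope of all $y\ge0$ with
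$$\sum_a y_{0,i}(s,a)=\mathbf 1\{s=s_i\},\qquad \sum_a y_{t+1,i}(s',a)=\sum_{s,a}y_{t,i}(s,a)P_i(s,a,s'),\qquad \sum_{i,s}y_{t,i}(s,1)\le K .$$
Choose $K_0=O(\varepsilon^{-2}\log(L/\varepsilon))$ so that $4KLe^{-\varepsilon^2K/2}\le\varepsilon$ for all $K\ge K_0$.

**Definition 2 (Block policy).**

- If $K\ge K_0$, compute one point of $\mathcal Y(\mathbf s)$ by continuous greedy on $\Phi$ and another by maximizing $\ell$. Mix each with weight $\varepsilon$ of the never-pull solution. Keep the mixture $\bar y$ with the larger estimate of $\Phi$. In round $t$, arm $i$ in state $s$ requests action $a$ with probability proportional to $\bar y_{t,i}(s,a)$, independently of the other arms. If more than $K$ arms request a pull, pull nothing for the rest of the block.
- If $K<K_0$, choose each action by the importance-sampled lookahead of Appendix B.3.

### 4.2 Approximation Bounds

Let $\kappa=K/N$, and let $\bar P_i=(1-\kappa)P_i(\cdot,0,\cdot)+\kappa P_i(\cdot,1,\cdot)$ be the kernel of arm $i$ under the uniformly random policy. An instance is *$(\tau,\eta)$-mixing* if every entry of every $\bar P_i^{\,\tau}$ is at least $\eta>0$.

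**Theorem 2.** *Let the reward be local. Put $\alpha=1-1/e$ if it is jointly submodular, and $\alpha=1/2$ otherwise. Fix $\varepsilon>0$. In each case below there is a feasible polynomial-time policy such that, for all $N$, all $K$, and all initial states,*
$$\mathrm{ALG}\ \ge\ \big(\max\{\alpha,\beta_{\rm linear}\}-\varepsilon\big)\,\mathrm{OPT}.$$

*(a) The $T$-step criterion, with $T$ fixed and arbitrary transitions.*

*(b) The discounted criterion, with $\gamma$ and $m$ fixed and arbitrary transitions.*

*(c) Any of the three criteria, with $T$ or $\gamma$ part of the input, on $(\tau,\eta)$-mixing instances with $\tau$ and $\eta$ fixed.*

For jointly submodular rewards, Theorem 1(a) shows that this ratio is optimal in all three cases and for every lower bound on $\beta_{\rm linear}$. For local rewards, Theorem 1(b) shows that the constant $1/2$ is optimal in case (a).

Case (c) contains the usual regime of Whittle optimality [2], which [1] invokes. In that regime there are finitely many kernels and $K/N$ tends to a constant in $(0,1)$. Irreducibility makes each $\bar P_i$ irreducible. If some $\bar P_i$ were periodic, mass would rotate through its cyclic classes under every policy, which rules out a global attractor. Hence $\tau$ and $\eta$ can be chosen independently of $N$.

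We also recover both ratios of [1] for rewards that are not local.

**Corollary 2.1.** *Let $R_{\rm glob}$ be arbitrary. Suppose we are given weights $u_i(s)\ge0$ such that $\ell_u=\sum_i(R_i+u_i(s_i)a_i)$ satisfies $b_1\ell_u\le R\le b_2\ell_u$ on feasible pairs. Then ratio $b_1/b_2-\varepsilon$ is achievable in cases (a)–(c). In particular, given the corresponding weights, the ratios $\beta_{\rm linear}$ and $\beta_{\rm shapley}$ of [1] are achievable up to $\varepsilon$ at every finite $N$.*

This follows by applying Theorem 2 to the additive reward $\ell_u$, for which $\beta_{\rm linear}=1$.

**Example 4.1.** Take $\mathcal S=\{0,1\}$, $R=\max_i s_ia_i$, and $K=50$. Then $\beta_{\rm linear}=0.02$. For $\gamma=0.9$ and any transitions, Theorem 2 gives a ratio above $0.63$.

We prove Theorem 2 for one block and then extend it to long horizons, using loop erasure for (b) and a coupling for (c). Full proofs are in Appendix B.

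## 5 Two-State Arms without Mixing Bounds

### 5.1 Limitations of the Block Policy

If arms change state slowly, blocks must be long. For small $K$, the lookahead then becomes expensive. Independent rounding is no substitute, because a single refused pull can affect an arm for a very long time. We now remove the dependence on mixing for two-state arms.

### 5.2 The Metropolis Policy

Let $\mathcal S=\{0,1\}$, and let $q_i(s,a)=P_i(s,a,1-s)$. Assume
$$q_i(s,a)>0\ \text{ for all } s,a,\qquad q_i(0,0)+q_i(1,0)\le1. \tag{1}$$
The first condition is irreducibility. The second says $P_i(1,0,1)\ge P_i(0,0,1)$, which is also assumed in Theorem 3 of [1]. Pulling an arm may help or harm it.

Let $\mathcal Y_\infty$ consist of the tuples $(y_i)$ of probability distributions on $\{0,1\}^2$ such that
$$\sum_a y_i(0,a)q_i(0,a)=\sum_a y_i(1,a)q_i(1,a)=:\varphi_i,\qquad \sum_{i,s}y_i(s,1)\le K. \tag{2}$$
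The policy takes a strictly positive $y\in\mathcal Y_\infty$ and numbers $\theta_i\in(0,1]$, both computed in Appendix C.

**Definition 3 (Metropolis policy).** Each arm carries a label $(\sigma_i,a_i)$, initially $(s_i,0)$. A label is *active* if $a_i=1$. In each round, play $\mathbf a$ and observe the new states $\mathbf s'$. Then, for $i=1,\dots,N$ in turn:

1. If $s_i=\sigma_i$, set $\xi_i=\mathbf 1\{s_i'\ne s_i\}$. If $s_i\ne\sigma_i$, set $\xi_i=0$ when $s'_i\ne s_i$, and otherwise set $\xi_i=1$ with probability $q_i(\sigma_i,0)/(1-q_i(1-\sigma_i,0))$.
2. If $\xi_i=0$, keep the label. If $\xi_i=1$, propose the label $(1-\sigma_i,a')$ with probability $y_i(1-\sigma_i,a')\,q_i(1-\sigma_i,a')/\varphi_i$.
3. If the proposal changes the action from $0$ to $1$, accept it with probability $\theta_i$ when fewer than $K$ labels are active, and reject it when $K$ are active. Accept all other proposals.

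The labels form a Markov chain with an explicit stationary law. The true state of an arm can differ from its label, but never while the arm is pulled. Define
$$c_K=1-\frac{K^K/K!}{\sum_{n=0}^K K^n/n!}.$$
This is one minus the Erlang loss probability. It increases with $K$, with $c_1=1/2$, $c_2=3/5$, and $c_K=1-O(K^{-1/2})$.

**Theorem 3.** *Assume (1) and the long-run average criterion. For all $N$ and $K$, the Metropolis policy can be computed in time polynomial in the input size and $1/\varepsilon$. It makes no further queries, and its ratio is at least*

- *$1-e^{-c_K}-\varepsilon$ for jointly submodular rewards;*
- *$c_K/2-\varepsilon$ for local rewards;*
- *$c_K-\varepsilon$ for additive rewards.*

When $K=1$, a local reward is additive on feasible actions. So for jointly submodular rewards and small $\varepsilon$, the ratio is at least $0.45$ for every $K$. It is also at least $1-1/e-O(K^{-1/2})-\varepsilon$, which is optimal in the limit by Theorem 1(a). For $K=50$ it exceeds $0.59$. The proof is in Appendix C.

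## 6 Related Works

**Restless Multi-Armed Bandits.** Constant ratios are known for additive rewards on structured arms [3]. For heterogeneous arms, recent work gives additive optimality gaps that vanish with $N$ under mixing conditions [4, 5]. Our relaxation is the standard occupancy relaxation used in this literature. Steering real arms toward simulated copies is an idea of Hong et al. [6]. Our lookahead adapts sparse sampling [7], with importance weights that make the error relative.

**Submodular Planning.** Chen et al. [8] obtain ratio $1/2$ for independent agents with submodular rewards, and Zolfimoselo et al. [9] study trajectory rewards. The agents in these works have decoupled dynamics and share no per-round budget. Lemma 5 is the continuous greedy method [10], and its local case follows the $k$-submodular analysis of [11]. Theorem 1(a) uses the standard hidden-set technique [12].

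**Contention Resolution.** Aminian, Niazadeh, and Nuti [13] use truncated product distributions to obtain the constant $c_K$ for online selection and reusable resources. Lemma 10(ii) and the use of these distributions are theirs, and we include a proof for completeness. In their setting, requests arrive exogenously. Here a refused pull changes the arm's future. The new step is to realize such a distribution on controlled arms, through the reversible label chain of Definition 3 and its coupling to the true states.

## 7 Limitations and Conclusion

**Limitations.** For $K<K_0$, the polynomial in Theorem 2 has a large degree that depends on the fixed parameters. Theorem 3 avoids this, but it covers only two states and the long-run average. We do not know whether $1-1/e$ is achievable for two-state arms when $K$ is small and mixing is unbounded. Our guarantees are for new policies and do not improve the analysis of Linear-Whittle itself. We report no experiments.

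**Conclusion.** For jointly submodular rewards, the best polynomial-time ratio for RMAB-G is $\max\{1-1/e,\beta_{\rm linear}\}$, up to $\varepsilon$, in each regime of Theorem 2. The loss of a factor $K$ comes from linearization and is not inherent in the problem.

## A Proofs of Problem Difficulty

**Proof of Theorem 1.** Throughout, $R_i=0$. In (a) and (c), the reward depends on a hidden random object, and feasible rewards lie in $[0,K]$. A fixed reference reward agrees with the true reward on any fixed query, except with some probability $p$. When the algorithm runs against the reference, its queries and plays are independent of the hidden object. So after $Q$ queries, its expected reward in a round exceeds its reference reward by at most $(Q+1)pK$.

*(a)* Fix a small $\delta>0$. Put $N=\lceil2\ln(1/\delta)/\delta\rceil K$, $d=\lceil\delta K\rceil$, and $r=1-1/K$. Let $O$ be a uniformly random set of $K$ arms. Define $\psi(n)=r^n$ for $n\le d$, and $\psi(n)=r^d(1-(n-d)/K)$ for $d\le n\le K$. Then $\psi$ is nonnegative, decreasing, and convex, and $\psi(n)\le r^n$. Hence
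$$g_O(X)=K\min\{1-\delta,\ 1-\psi(|X\cap O|)\,r^{|X\setminus O|}\},\qquad g_0(X)=K\min\{1-\delta,\ 1-r^{|X|}\}$$
are monotone and submodular, and $g_O\ge g_0$. For large $K$, singletons have value $1$, $g_O(O)\ge K-d$, and $g_0(X)\ge(1-1/e)|X|$ whenever $|X|\le K$.

The two functions agree if $|X|\ge K\ln(1/\delta)$ or $|X\cap O|\le d$. By Hoeffding's inequality for sampling without replacement, they differ on a fixed $X$ with probability at most $p=e^{-\delta^2K/2}$.

Choose $\chi\in[0,1]$ with $\chi+(1-\chi)(1-1/e)=\beta$. Let pulling the set $X$ pay $\chi|X|+(1-\chi)g_O(X)$, whatever the states. This reward is jointly submodular and has $\beta_{\rm linear}\ge\beta$. The optimum earns at least $K-d$ per round. The reference reward, with $g_0$ in place of $g_O$, is at most $(\beta+o(1))K$. Taking $\delta$ small proves (a). If $\chi$ is irrational, round it up slightly.

*(b)* Theorem 3.1 of [14] states that ratio $(k+1)/(2k)+\varepsilon$ for maximizing a nonnegative monotone $k$-submodular function $g$ on $\{0,\dots,k\}^N$ requires exponentially many queries. Such a $g$ is monotone and submodular in the support of its argument once the nonzero labels are fixed.

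Take $k=2^j$, $K=N$, and $T=j+1$. Each arm walks down a binary tree of depth $j$, and its action selects the child. Let $x_i$ be the index of the leaf of arm $i$ if the arm is at a leaf and is pulled, and let $x_i=0$ otherwise. The reward $g(x)-g(0)$ is local and is paid only in the last round. Since $g(0)\ge0$, any ratio for this instance gives the same ratio for $g$. Now take $j$ large.

*(c)* Let $K=N/2$ and $P_i(s,a,a)=3/4$. Let $\mathbf z$ be a uniformly random binary vector with $K$ ones. The reward is $\|\mathbf a\|_1$ if $\mathbf s$ agrees with $\mathbf z$ in at least $5N/8$ coordinates, and $0$ otherwise. Always playing $\mathbf z$ earns $(1-o(1))K$ in each round after the first. For a fixed $\mathbf s$, the number of agreements has mean $N/2$. So Hoeffding's inequality gives $p=e^{-N/64}$ for the zero reference. Here $p_i\equiv1$, so the Linear-Whittle indices do not depend on $\mathbf z$ either. ∎

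## B Proofs of Block Policy Bounds

We take $\varepsilon\le1/2$ rational. The notation $O(\varepsilon)$ hides absolute constants, which are removed at the end by rescaling $\varepsilon$. Write $h(\omega\mid A)=h(A\cup\{\omega\})-h(A)$, and let $A^{-i}$ be $A$ without arm $i$. Put $\rho=\max\{\alpha,\beta_{\rm linear}\}$.

### B.1 Continuous Greedy

**Lemma 4.**

*(i) If a random subset $B$ of a fixed configuration $A$ contains each element with probability at least $b$, then $\mathbb E h(B)\ge b\,h(A)$.*

*(ii) $\Phi$ is monotone, $\Phi(bz)\ge b\Phi(z)$ for $b\in[0,1]$, and $\Phi(z)\le\ell(z)\le N\Phi(z)$.*

*(iii) If $\sum_{i,s}z_{t,i}(s,1)\le K$ for all $t$, then $\ell(z)\le4K\Phi(z)$.*

*Proof.* For (i), order $A$. By submodularity, $h(B)$ is at least the sum over $\omega\in B$ of the marginal value of $\omega$ given all its predecessors in $A$. Take expectations.

Part (ii) follows from monotonicity of $h$, from (i), and from $\max_{\omega\in A}h(\omega)\le h(A)\le\ell(A)$.

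For (iii), the terms $R_i$ contribute equally to $\ell$ and $\Phi$. For $f$, retain each pulled arm independently with probability $1/(2K)$. By Markov's inequality, with probability at least $1/2$ no pulled arm other than $i$ is retained. So $(i,s)$ is the only retained pair with probability at least $z_{t,i}(s,1)/(4K)$. Sum over these disjoint events. ∎

Let $\mathcal Y$ be an explicit polytope in which every $y_{t,i}$ has mass one. Let $W$ be the maximum of $\sum_tw_t\mathbb E h(A_t^*)$ over random configurations $A_t^*$ whose vector of marginals $y^*$ lies in $\mathcal Y$. The arms in $A_t^*$ may be arbitrarily correlated.

**Lemma 5.** *Let $b\in(0,1]$. In time polynomial in the input size and $1/\varepsilon$, we can find $y\in\mathcal Y$ such that, with probability at least $1-\varepsilon$, we have $\Phi(by)\ge(1-\varepsilon)(1-e^{-b})W$ for jointly submodular rewards, and $\Phi(by)\ge(1-\varepsilon)bW/2$ for local rewards.*

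*Proof.* For a triple $\omega$ of arm $i$,
$$\partial_{t,\omega}\Phi(z)=w_t\,\mathbb E\,h(\omega\mid A_t(z)^{-i})\in[0,w_th(\omega)].$$
Build a path $z(r)$ from $z(0)=0$, in linear pieces of length at most $\varepsilon/(4N^2)$. At the start of each piece, estimate every derivative by sampling, to within $\varepsilon w_th(\omega)/(4N)$. Then move with the velocity $\dot z\in\mathcal Y$ that maximizes the inner product with the estimated gradient. Polynomially many samples make all estimates accurate with probability at least $1-\varepsilon$.

Within a piece, the law of $A_t(z)$ changes by at most $\varepsilon/(4N)$ in total variation. So for every $v\in\mathcal Y$, the estimate of $\langle\nabla\Phi(z),v\rangle$ has error at most $\varepsilon\ell(v)/(2N)\le\varepsilon W/2$. Therefore, along the path,
$$\tfrac{d}{dr}\Phi(z(r))\ge\langle\nabla\Phi(z(r)),y^*\rangle-\varepsilon W. \tag{3}$$

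*Jointly submodular rewards.* For configurations $A$ and $A^*$,
$$h(A^*)\le h(A\cup A^*)\le h(A)+\sum_{\omega=(i,s,a)\in A^*}h(\omega\mid A^{-i}).$$
Take $A=A_t(z)$ independent of the optimal $A_t^*$. This gives $W\le\Phi(z)+\langle\nabla\Phi(z),y^*\rangle$. By (3), $\frac d{dr}\Phi\ge(1-\varepsilon)W-\Phi$. Integrate up to $r=b$ and return $y=z(b)/b$.

*Local rewards.* Run the path up to $r=1$ and return $y=z(1)$. Let $B_t(r)$ be $A_t(z(r))$, with each missing arm filled in from an independent optimal $A_t^*$. Put $H(r)=\sum_tw_t\mathbb E h(B_t(r))$, so that $H(0)=W$ and $H(1)=\Phi(y)$.

Each arm uses its triple $\omega^*_{t,i}\in A_t^*$ with probability $1-r$. Differentiate, and discard the nonnegative terms that come from adding new triples:
$$H'(r)\ge-\sum_{t,i}w_t\,\mathbb E\,h(\omega^*_{t,i}\mid B_t(r)^{-i})\ge-\langle\nabla\Phi(z(r)),y^*\rangle .$$
The second inequality uses $A_t(z(r))\subseteq B_t(r)$ and submodularity within a configuration. Adding (3) and integrating gives $2\Phi(y)\ge(1-\varepsilon)W$. Finally apply Lemma 4(ii). ∎

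### B.2 Large Budgets

Let $V(\mathbf s)$ be the optimal weighted value of a block that starts at $\mathbf s$. Let $V^{\rm soft}(\mathbf s)\ge V(\mathbf s)$ be the optimum when, in each round, only the expected number of pulls must be at most $K$.

**Lemma 6.** *If $K\ge K_0$, the Block policy earns at least $(\rho-O(\varepsilon))V^{\rm soft}(\mathbf s)$.*

*Proof.* The marginals of any soft policy lie in $\mathcal Y(\mathbf s)$. Hence $V^{\rm soft}(\mathbf s)\le W\le\max_{\mathcal Y(\mathbf s)}\ell$.

Let $\bar y$ be either mixture in Definition 2. Consider the process in which all requests are granted. Its configuration $A_t$ has the law of $A_t(\bar y)$, with at most $(1-\varepsilon)K$ pulls in expectation. Let $E$ be the event that some round has more than $K$ requests.

On $E$, for every $i$, the arms other than $i$ make at least $K$ requests in some round. This last event is independent of arm $i$. By the Chernoff bound, its probability is at most $\delta=Le^{-\varepsilon^2K/2}\le\varepsilon/(4K)$. Lemma 4(iii) now gives
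$$\mathbb E\Big[\mathbf 1_E\sum_tw_t\ell(A_t)\Big]\le\delta\,\ell(\bar y)\le\varepsilon\Phi(\bar y). \tag{4}$$
Off $E$, the real policy coincides with this process. Since $h\le\ell$, the policy earns at least $(1-\varepsilon)\Phi(\bar y)$.

For the greedy mixture, Lemmas 4(ii) and 5 with $b=1$ give $\Phi(\bar y)\ge(\alpha-O(\varepsilon))W$ with probability at least $1-\varepsilon$. For the other mixture, we have $h(A_t)\ge\beta_{\rm linear}\ell(A_t)$ off $E$. So the first inequality in (4) gives
$$\Phi(\bar y)\ge\beta_{\rm linear}(1-\delta)\ell(\bar y)\ge\beta_{\rm linear}(1-\varepsilon)^2W.$$

It remains to compare the two mixtures. Write $\Phi(\bar y)$ as the sum, over $t$ and $\omega$, of $w_t\bar y_{t,\omega}$ times the expected marginal value of $\omega$ given the arms of smaller index. Estimate each marginal value to within $\varepsilon h(\omega)/N$, with total failure probability at most $\varepsilon$. By Lemma 4(ii), this estimates $\Phi(\bar y)$ with relative error at most $\varepsilon$. ∎

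### B.3 Small Budgets

**Lemma 7.** *There is a feasible policy that earns at least $(1-\varepsilon)V(\mathbf s)$ in time $(NmL/\varepsilon)^{O(KL)}$ times a polynomial in the input size.*

*Proof.* Let $V_t$ and $Q_t$ be the optimal weighted values from round $t$ onward. Let $U_{i,t}$ be the optimal value of arm $i$ alone, with reward $h((i,s,a))$. Since $K\ge1$ and $h\le\ell$,
$$\max_iU_{i,t}(s_i)\le V_t(\mathbf s)\le\sum_iU_{i,t}(s_i).$$

Given $(\mathbf s,\mathbf a)$, sample $\mathbf s'$ from the product of the kernels $\tilde P_i=(1-\frac1{2N})P_i+\frac1{2Nm}$. Give the sample the weight $Z=\prod_iP_i/\tilde P_i$. For each $i$, the factors with index other than $i$ multiply to at most $2$, so $Z\le4Nm\,P_i(s_i,a_i,s_i')$. Also $P_i(s_i,a_i,s_i')U_{i,t+1}(s_i')\le U_{i,t}(s_i)$. Therefore
$$0\le Z\,V_{t+1}(\mathbf s')\le4N^2m\,V_t(\mathbf s). \tag{5}$$

Define estimates recursively. Set $\hat V_L=0$, and set $\hat V_t(\mathbf s)=\max_{\mathbf a}\hat Q_t(\mathbf s,\mathbf a)$ over feasible $\mathbf a$. Here $\hat Q_t(\mathbf s,\mathbf a)$ is $w_tR(\mathbf s,\mathbf a)$ plus the mean of $Z\hat V_{t+1}(\mathbf s')$ over $M$ fresh samples. In each round, build this tree from the current state and play a maximizer of $\hat Q_t$.

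Put $\zeta=\varepsilon/(5L^2)$. The tree has at most $L((N+1)^KM)^L$ node–action pairs. By (5), Hoeffding's inequality, and a union bound, some $M=\mathrm{poly}(N,m,L,1/\varepsilon)$ has the following property. With probability at least $1-\zeta$, at every pair, the sample mean of $ZV_{t+1}(\mathbf s')$ is within $\zeta V_t(\mathbf s)$ of its expectation.

That expectation equals $Q_t-w_tR$, which is at most $V_t(\mathbf s)$. So backward induction gives
$$|\hat Q_t-Q_t|\le\big((1+\zeta)^{L-t}-1\big)V_t\le2L\zeta V_t .$$
Including the failure event, the chosen action has expected loss $V_t-Q_t$ at most $5L\zeta V_t(\mathbf s^{(t)})$. Rewards are nonnegative, so $\mathbb E V_t(\mathbf s^{(t)})\le V(\mathbf s)$. The total loss is the sum of these $L$ losses, which is at most $\varepsilon V(\mathbf s)$. ∎

### B.4 From Blocks to Long Horizons

**Lemma 8.** *Under the discounted criterion with $\gamma>0$, every feasible policy satisfies*
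$$\mathbb E R(\mathbf s^{(t)},\mathbf a^{(t)})\le(t+1)^{m-1}\gamma^{-(m-1)}\,\mathrm{OPT}.$$

*Proof.* Erase the loops from each arm's path up to time $t$, as follows. Let $t_0$ be the last time in $[0,t]$ at which the arm is in its initial state. While $t_j<t$, let $t_{j+1}$ be the last time in $[0,t]$ at which it is in the state it occupied at time $t_j+1$. The states at these times are distinct. So the sequence ends with $t_k=t$ for some $k\le m-1$.

Call $(t_0,\dots,t_k)$ the arm's *type*. There are at most $(t+1)^{m-1}$ types. Let $A^J$ be the set of time-$t$ triples of the arms of type $J$. By subadditivity, the reward at time $t$ is at most $\sum_Jh(A^J)$.

Fix $J=(t_0,\dots,t_k)$. Consider a new policy that simulates the given one. In real round $j\le k$, it advances the simulation to time $t_j$ and plays the simulated action, which is feasible. If an arm's real and simulated states agree at that point, its real transition is used as its simulated transition from time $t_j$. All other simulated transitions are drawn afresh. The simulation thus has the correct law.

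By induction on $j$, an arm of type $J$ has its real state in round $j$ equal to its simulated state at time $t_j$. So the real reward in round $k$ is at least $h(A^J)$. This gives $\gamma^k\,\mathbb E h(A^J)\le\mathrm{OPT}$. Sum over $J$. ∎

**Lemma 9.** *Suppose the instance is $(\tau,\eta)$-mixing. Put*
$$t_*=\tau\Big\lceil\frac{\ln(1/\varepsilon)}{\varepsilon^\tau\eta}\Big\rceil,\qquad L=(\tau+1)\Big\lceil\frac{t_*}{\varepsilon\eta}\Big\rceil,\qquad w_t=1 .$$
*Then $V^{\rm soft}(\mathbf s')\ge(1-\varepsilon)^3V(\mathbf s)$ for all $\mathbf s$ and $\mathbf s'$. If $\kappa\tau\le\eta/2$, then also $V(\mathbf s')\ge(1-\varepsilon)^3V(\mathbf s)$.*

*Proof.* Let a feasible pair $(\mathbf s^*,\mathbf a^*)$ attain the largest one-round reward $R_{\max}$. Play the random policy for $\tau$ rounds and then play $\mathbf a^*$. Each arm is then in state $s_i^*$ with probability at least $\eta$. By Lemma 4(i), this round earns at least $\eta R_{\max}$ in expectation. Repeating gives
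$$V(\mathbf s)\ge L\eta R_{\max}/(\tau+1)\ge t_*R_{\max}/\varepsilon. \tag{6}$$

Now start the real arms at $\mathbf s'$, and simulate an optimal policy from $\mathbf s$. Enroll each arm independently with probability $1-\varepsilon$. Initially every real arm *searches*, meaning that it is pulled with probability $\varepsilon\kappa$ in each round, independently. Once an enrolled arm is in the same state as its simulated copy, it stops searching. From then on it takes the copy's actions, and the copy takes its transitions.

This construction has the same law as the following one. Generate the simulated trajectory, the enrollment coins, and the search paths independently, and let each enrolled arm follow its copy after they meet. In particular, the expected number of real pulls per round is at most $(1-\varepsilon)K+N\varepsilon\kappa=K$.

The search kernel is entrywise at least $\varepsilon\bar P_i$. Condition on the whole simulated trajectory. At each positive multiple of $\tau$, a search path meets its copy with probability at least $\varepsilon^\tau\eta$, whatever happened earlier. So in each round $t\ge t_*$, each arm has the same triple as its copy with probability at least $(1-\varepsilon)^2$. By Lemma 4(i) and (6), the real value is at least
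$$(1-\varepsilon)^2\big(V(\mathbf s)-t_*R_{\max}\big)\ge(1-\varepsilon)^3V(\mathbf s).$$

If $\kappa\tau\le\eta/2$, never pull a searching arm. The policy is then feasible. The passive $\tau$-step kernel has entries at least $\eta-\kappa\tau\ge\varepsilon^\tau\eta$, so the same argument applies. ∎

### B.5 Proof of Theorem 2

*(a)* Use one block with $L=T$ and $w_t=1/T$. Apply Lemma 6 if $K\ge K_0$, and Lemma 7 otherwise. Since $K_0$ is a constant, the running time is polynomial.

*(b)* If $\gamma=0$, use (a). Otherwise, choose a constant $L\ge m$ such that
$$\sum_{t\ge L}\gamma^{t-m+1}(t+1)^{m-1}\le\varepsilon .$$
This $L$ also works for every smaller $\gamma$. By Lemma 8, the block with $w_t=\gamma^t$ has $V(\mathbf s^{(0)})\ge(1-\varepsilon)\mathrm{OPT}$. Play this block as in (a), and pull nothing afterward.

*(c)* Note that $m\le1/\eta$. Take $L$ from Lemma 9, and the corresponding $K_0$. If $K<K_0$ and $N<2\tau K_0/\eta$, the joint MDP has constant size. Solve it exactly by dynamic or linear programming.

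Otherwise, run the Block policy on consecutive blocks, each from the current state. Put $\bar V=\max_{\mathbf s}V(\mathbf s)$. Either $K\ge K_0$ or $\kappa\tau\le\eta/2$. So by Lemmas 6, 7, and 9, each block earns at least $(\rho-O(\varepsilon))\bar V$ in expectation. No feasible policy earns more than $\bar V$ in expectation in a block. This settles the long-run average.

For $T\ge L/\varepsilon$, the last incomplete block costs a factor $1-O(\varepsilon)$. For $T<L/\varepsilon$, use (a).

If $\gamma^L\ge1-\varepsilon$, the discount weights within a block differ by a factor of at most $1/(1-\varepsilon)$, so the same comparison applies. If $\gamma<(1-\varepsilon)^{1/L}$, use (b). ∎

## C Proofs of Metropolis Policy Bounds

Write $c=c_K$. For positive weights $\lambda_1,\dots,\lambda_N$, let $X$ be a random subset of $[N]$ with
$$\Pr(X=Y)\propto\mathbf 1\{|Y|\le K\}\prod_{i\in Y}\lambda_i ,$$
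and let $\pi_i=\Pr(i\in X)$.

**Lemma 10.**

*(i) For every increasing function $g$ and every $i$, $\mathbb E[g(X\setminus i)\mid i\in X]\le\mathbb E[g(X\setminus i)\mid i\notin X]$.*

*(ii) If $\mathbb E|X|\le cK$, then $\Pr(|X|=K)\le1-c$.*

*Proof.* Efron's theorem [15], in its discrete form, states that for independent Bernoulli variables, the expectation of an increasing function given that their sum is $n$ is nondecreasing in $n$. The two laws in (i) are the same product law on $[N]\setminus i$, conditioned on size at most $K-1$ and at most $K$, respectively. This proves (i).

For (ii), let $u_n=\Pr(|X|=n)$, and let $v_n\propto K^n/n!$ be a distribution on $\{0,\dots,K\}$. Then $v_K=1-c$. Since $nv_n=Kv_{n-1}$, the mean of $v$ is $cK$.

The number $u_n$ is proportional to the $n$th elementary symmetric polynomial in $\lambda$. By Newton's inequalities, $n!\,u_n$ is log-concave, and hence so is $u_n/v_n$. Thus $\{n:u_n>v_n\}$ is an interval. If it contained $K$, then $u$ would strictly stochastically dominate $v$ and have mean greater than $cK$. ∎

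**Lemma 11.** *Suppose $0<x_i\le1-\varepsilon/2$ and $\sum_ix_i\le K$. In time polynomial in the input size and $1/\varepsilon$, we can find weights with $\lambda_i\le x_i/(1-x_i)$ and $cx_i/(1+\varepsilon)\le\pi_i\le cx_i$ for all $i$.*

*Proof.* Start from $\lambda_i=cx_i$. While some $\pi_i<cx_i/(1+\varepsilon)$, multiply that $\lambda_i$ by $1+\varepsilon$. The marginals are ratios of sums of elementary symmetric polynomials, so they can be computed by dynamic programming. They satisfy
$$\pi_i=\frac{\lambda_i}{1+\lambda_i}\,\Pr(|X\setminus i|\le K-1). \tag{7}$$

Initially $\pi_i\le cx_i$ for all $i$. An update of $\lambda_i$ raises $\pi_i$ by a factor of at most $1+\varepsilon$. It leaves the laws conditional on $i\in X$ and on $i\notin X$ unchanged, so by Lemma 10(i) it raises no other marginal. Hence $\pi_i\le cx_i$ holds throughout.

By Lemma 10(ii), the probability in (7) is therefore always at least $c$. So $\lambda_i/(1+\lambda_i)\le x_i$, which means $\lambda_i\le x_i/(1-x_i)\le2x_i/\varepsilon$. Each weight is thus updated $O(\varepsilon^{-1}\log(1/\varepsilon))$ times. ∎

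**Proof of Theorem 3.**

*Choosing the parameters.* Use $\Phi$ and $W$ with $L=1$, $w_0=1$, and the polytope $\mathcal Y_\infty$. For any feasible policy, every limit point of the time-averaged law of $(\mathbf s,\mathbf a)$ has marginals that satisfy (2). So $\mathrm{OPT}\le W$.

Compute $y$ by Lemma 5 with $b=c$. For additive rewards, maximize $\ell$ instead, which gives $\Phi(cy)\ge cW$.

Replace $y$ by $(1-\varepsilon)y+\varepsilon y^\circ$, where $y^\circ_i$ is the stationary law of arm $i$ when it is pulled with probability $K/(2N)$ in every state. By Lemma 4(ii), this costs at most a factor $1-\varepsilon$ in $\Phi(cy)$. Now $y$ is strictly positive, and $x_i=\sum_sy_i(s,1)\le1-\varepsilon/2$.

Take $\lambda$ from Lemma 11, and set $\theta_i=\lambda_i(1-x_i)/x_i\in(0,1]$. It suffices to prove that $\mathrm{ALG}\ge\Phi(cy)/(1+\varepsilon)$.

*Pulled arms agree with their labels.* By step 3 of Definition 3, at most $K$ labels are ever active, so the policy is feasible. We claim that $a_i=1$ implies $s_i=\sigma_i$. This holds initially.

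Suppose it holds in the current round. Then an arm with $s_i\ne\sigma_i$ is unpulled, and it stays in state $1-\sigma_i$ with probability $1-q_i(1-\sigma_i,0)$. By (1), the probability used in step 1 is at most one. It follows that, given all previous rounds, the $\xi_i$ are independent with means $q_i(\sigma_i,a_i)$. Moreover, $\xi_i=1$ always implies $s_i'=1-\sigma_i$.

A label is active after its update in only two cases. In the first, it was active and $\xi_i=0$, so $s_i'=s_i=\sigma_i$. In the second, a proposal was accepted, so its new state is $1-\sigma_i=s_i'$. The claim follows by induction.

*The stationary law of the labels.* By the above, the labels form a Markov chain on their own. Define
$$\mu(\boldsymbol\sigma,\mathbf a)\propto\mathbf 1\{\|\mathbf a\|_1\le K\}\prod_iy_i(\sigma_i,a_i)\,\theta_i^{a_i}.$$
Multiply $y_i(\sigma,a)$ by the probability of proposing $(1-\sigma,a')$ from $(\sigma,a)$. The result is
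$$y_i(\sigma,a)q_i(\sigma,a)\,y_i(1-\sigma,a')q_i(1-\sigma,a')/\varphi_i ,$$
which is symmetric in the two labels. Step 3 is the Metropolis correction for the remaining factors of $\mu$. So each single-arm update satisfies detailed balance, and a whole round preserves $\mu$.

The chain is irreducible on the support of $\mu$. Indeed, (1) gives $0<q_i(s,0)<1$, so an inactive label can stay or flip, and $y>0$ makes every proposal possible. In one round we can make all labels inactive. In a second round we can set their states arbitrarily. In a third we can activate any set of at most $K$ labels by flipping them.

Hence the long-run law of the labels is $\mu$. Under $\mu$, the active set has the law of $X$, because $x_i\theta_i/(1-x_i)=\lambda_i$. Given the active set, the states of its labels are independent, with laws $y_i(\cdot,1)/x_i$. Put
$$b_i=\pi_i/x_i\in[c/(1+\varepsilon),\,c],\qquad z=(b_iy_i)_i .$$

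*The global reward.* Draw the $\sigma_i$ independently from the laws $y_i(\cdot,1)/x_i$, and let $\bar f(Y)=\mathbb E f(\{(i,\sigma_i):i\in Y\})$. This function is submodular. Since pulled arms agree with their labels, the long-run global reward is $\mathbb E\bar f(X)$.

Theorem 1.3 of [16] states that any law satisfying Lemma 10(i) gives every submodular function at least the expectation it has under the product law with the same marginals. So $\mathbb E\bar f(X)$ is at least the global part of $\Phi(z)$.

*The per-arm rewards.* True states and labels together form a finite Markov chain. So the expected long-run frequencies $\tilde y_i(s,a)$ of the true pair $(s_i,a_i)$ exist. They sum to one and satisfy the balance equation in (2). Since pulled arms agree with their labels, $\tilde y_i(s,1)=b_iy_i(s,1)$.

Because $q_i(0,0)+q_i(1,0)>0$, these conditions determine $\tilde y_i$. The vector $b_iy_i+(1-b_i)y_i^0$ satisfies the same conditions, where $y_i^0$ is the stationary law under never pulling. Hence $\tilde y_i=b_iy_i+(1-b_i)y_i^0\ge b_iy_i$. Since $R_i\ge0$, the per-arm reward is at least the per-arm part of $\Phi(z)$.

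Adding the two parts and applying Lemma 4(ii) gives
$$\mathrm{ALG}\ge\Phi(z)\ge\Phi(cy)/(1+\varepsilon).$$
Rescaling $\varepsilon$ completes the proof. ∎
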